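\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathcal{F}}
\newcommand{\TM}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\code}[1]{\langle #1\rangle}
\DeclareMathOperator{\Relu}{ReLU}

\title{Short Proofs on the Turing Completeness of Transformers and Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer can work alone, by generating a chain of thought, or inside an
agent that has a memory and tools. Qiao, Yu, Qiu and Gao recently separated
these two settings on inputs of unbounded length. A single transformer fails to
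be Turing complete at finite precision, at positive confidence, and almost
surely when few chains of thought are allowed. Agents are Turing complete.
We give short, self-contained proofs of all four statements in the same model.
For the almost-sure statement we move the output bias along a line, on which
each generated sequence occupies an interval. For agents we show that three
layers with uniform attention can recite a finite table. These two arguments
also prove more. The first allows quadratically more chains of thought, and the
second needs only one head and doubly logarithmic precision.
\end{abstract}

\section{Introduction}

Many Turing completeness theorems for transformers let the network or its
precision grow with the input. A deployed model has fixed weights, and its power
then depends on how its context is managed \cite{cui}. Qiao, Yu, Qiu and Gao
\cite{qiao} made this precise for softmax transformers with rotary position
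embedding (RoPE) and chain of thought (CoT). Their two main theorems summarize
four formal results, numbered 4.1, 4.5, 4.6 and 5.1 in their paper. We reprove
all four without assuming any of their lemmas.

\medskip
\noindent\textbf{Question 1. What is needed to show that a single transformer
cannot memorize a Turing machine?}
\medskip

At finite precision, the pigeonhole principle applied to token counts is enough.
At infinite precision, it is enough to know that two long, nearby inputs with
different answers force a near tie between two logits. This gives the following
result (see Theorems \ref{th-finite}, \ref{th-conf} and \ref{th-ae}).

\begin{theorem}[Informal]
(1) No finite-precision transformer memorizes a non-converging machine.
(2) No infinite-precision transformer memorizes a non-tame machine with positive
confidence.
(3) The parameters that memorize a $(C,\alpha)$ non-tame machine at depth $L$,
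using a prescribed list of $o(n^{1-\alpha}/\ln^{L-1}n)$ CoTs for each input of
length $n$, form a null set.
\end{theorem}

\noindent\textbf{Question 2. What must the transformers in a Turing complete
agent be able to do?}
\medskip

One must read the last token of the memory, and the other must recite a finite
table. Neither task needs position embeddings or nonzero attention scores (see
Theorem \ref{th-agent}).

\begin{theorem}[Informal]
With fixed linear-time tools, every Turing machine is memorized by an agent that
performs one transition per cycle. Its transformers have finite precision, one
head and at most three layers.
\end{theorem}

The simplifications relative to \cite{qiao} are as follows.
\begin{enumerate}
\item The almost-sure theorem is reduced to counting endpoints of intervals.
This replaces a covering of boxes in the bias space by slabs indexed by
\emph{pairs} of CoTs, and removes a square root from the hypothesis. The
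underlying sensitivity bound follows from one recurrence, for any number of
changed tokens at once.
\item The execution module consists of two averages and three rounds of equality
tests, all exact. This replaces a RoPE copying lemma with trigonometric rounding
estimates, a token detector and a seven-part network. The number of heads drops
from $O(\ln|Q|)$ to one, and the precision from $O(\ln|Q|)$ to $O(\ln\ln|Q|)$,
where $Q$ is the state set.
\item The finite-precision theorem follows from a known counting argument and
the pigeonhole principle. We do not need to show that hidden states become
periodic, or to match positions across two inputs.
\end{enumerate}

\section{Related Work}

\noindent\textbf{Finite precision.}
Li and Cotterell \cite{licot} and Ahvonen et al.\ \cite{ahvonen} characterize
fixed-precision transformers by logics and automata. The closest statement to
what we need is Lemma 5.1 of Li et al.\ \cite{rotary}, which says that a head
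counts positions of each type only up to a constant. Our Lemma \ref{lm-profile}
is that argument, carried out for the arithmetic of \cite{qiao}, and we claim no
novelty for it. The final step is the classical Myhill--Nerode argument.

\medskip
\noindent\textbf{Sensitivity and parameter volume.}
Hahn \cite{hahn} showed that one token has influence $O(1/n)$ under unmasked
soft attention. Pasten et al.\ \cite{pasten} proved a continuity theorem for
causal attention, stated without a rate, and applied it to predictions with a
fixed margin. Chowdhury \cite{chowdhury} describes uniform causal attention by
the Ces\`aro averaging operator, which also underlies our recurrence. K\"ov\'er
et al.\ \cite{kover} prove measure-zero results for encoders with a margin and
without CoT. The rate $\ln^{L-1}n/n$, the use of the first disagreement between
two generations, and the idea of varying the output bias are taken from
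\cite{qiao}.

\medskip
\noindent\textbf{Agents and external memory.}
Schuurmans \cite{schuurmans} used a language model as the finite control of a
Turing machine with an external tape. Both \cite{qiao} and this paper follow
that design. Reading $1/i$ at position $i$ by uniform attention to a start token
is a known device; see Kazemnejad et al.\ \cite{nope}. The three-ReLU equality
test is standard and also appears in \cite{qiao}.

\section{Notation and Model}

All definitions are those of \cite{qiao}. We write $|x|$ for the length of a
word, $x[i]$ for its $i$-th token, and $xy$ for concatenation. Inputs are
nonempty, since a transformer reads its output from the last position.

\subsection{Autoregressive Transformer}

Let $\Sigma=\{\sigma_1,\dots,\sigma_T\}$ be the vocabulary and let
$\sigma_0=\sigma_{T+1}$ be an additional end token. A transformer $\F$ of width
$W$ first replaces each token $s[i]$ of its context by an embedding
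$h_i^0\in\R^W$. It then applies $L\ge1$ layers. On vectors $h_1,\dots,h_n$, a
head returns at position $i$
\begin{equation}\label{eq-head}
\frac{\sum_{j\le i}e^{a_{ij}}\,h_jW_V}{\sum_{j\le i}e^{a_{ij}}},
\qquad a_{ij}=h_iW_QA_{i-j}W_Kh_j^\top .
\end{equation}
Each entry of the RoPE matrix $A_r$ is $0$, $\cos r\omega$ or $\pm\sin r\omega$
for one of finitely many frequency parameters $\omega$. If $z_i$ is $h_i$ plus
the sum of the head outputs, the layer returns $z_i+\Relu(z_iE_1+b)E_2$. All
these matrices are $W\times W$. The logits are $\F(s)=h_n^LW_0+c\in\R^{T+1}$,
where $c$ is the \emph{output bias}, and $\F_a(s)$ is the logit of token $a$.

Starting from $x$, the transformer repeatedly appends the token with the largest
logit, breaking ties by least index, until it selects $\sigma_0$. The word
generated before $\sigma_0$ is $\widehat\F(x)$. We call $\widehat\F(x)\sigma_0$
the \emph{run} on $x$. Arithmetic is exact unless a precision is specified.

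\subsection{Memorization of a Turing Machine}

A Turing machine $\TM=(Q,\Sigma_1,\Sigma_2,\delta)$ has initial state $q_0$,
halting state $q_s$, input alphabet $\Sigma_1$, tape alphabet
$\Sigma_2\supset\Sigma_1$, blank $B\in\Sigma_2\setminus\Sigma_1$, and transitions
$\delta:(Q\setminus\{q_s\})\times\Sigma_2\to Q\times\Sigma_2\times\{-1,0,1\}$.
Its head starts on the first input symbol. An input $x$ is \emph{stoppable} if
$\TM$ halts on it. Then $t_\TM(x)$ is the number of steps, and $\TM(x)$ is the
final tape without its outer blanks. Throughout,
$\Sigma_2\subset\Sigma\setminus\{\sigma_T\}$.

\begin{definition}
$\F$ \emph{memorizes} $\TM$ if, for every stoppable $x$, its run on $x$ is
$r\,\sigma_T\,\TM(x)\,\sigma_0$ for some word $r$. This word is the \emph{CoT}
of $\F$ on $x$.
\end{definition}

\section{Limitations of a Single Transformer}

This section states the three negative results and the idea behind each. The
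complete proofs are in Appendices \ref{app-finite}--\ref{app-inf}.

\subsection{A Finite-precision Transformer}

A \emph{$q$-precision} transformer keeps $q$ decimal places and overflows above
$10^q$. Appendix \ref{app-rules} gives the exact rules.

\begin{definition}
$\TM$ is \emph{non-converging} if there are $x,y,z\in\Sigma_1^*$ such that the
inputs $xy^nz$, $n\ge1$, are stoppable and have pairwise different outputs.
\end{definition}

\begin{theorem}\label{th-finite}
For every $q\ge1$, no $q$-precision transformer memorizes a non-converging
machine.
\end{theorem}

\noindent\emph{Proof idea.}
The softmax denominator overflows, so a context affects its continuations only
through finitely many bounded counters. Two of the words $xy^n$ must have the
same counters. See Appendix \ref{app-finite}.

\subsection{An Infinite-precision Transformer}

\subsubsection{Sensitivity and near ties}

Let $\Ball(x,k)$ be the set of words that have the same length and last token as
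$x$ and differ from it in at most $k$ positions.

\begin{lemma}\label{lm-sen}
If $|s|=n\ge2$ and $s'\in\Ball(s,k)$, then
$\|\F(s)-\F(s')\|_2\le C_\F\,k\ln^{L-1}n/n$. The constant $C_\F$ depends only on
$\F$, and not on its output bias.
\end{lemma}

\begin{definition}
Let $C>0$ and $0\le\alpha<1$. A stoppable input $x$ is
\emph{$(C,\alpha)$-sensitive} if some stoppable
$x'\in\Ball(x,\lceil C|x|^\alpha\rceil)$ has $\TM(x')\ne\TM(x)$. We call $x'$ a
\emph{partner} of $x$. The machine is \emph{$(C,\alpha)$ non-tame} if it has
infinitely many such inputs, and \emph{non-tame} if this holds for some $C$ and
$\alpha$.
\end{definition}

Since $\Sigma_1$ is finite, a non-tame machine has arbitrarily long sensitive
inputs. Both remaining negative results rest on the next lemma.

\begin{lemma}\label{lm-tie}
Fix $C$, $\alpha$ and all parameters of $\F$ except the output bias. There are
positive numbers $\epsilon_n=O(\ln^{L-1}n/n^{1-\alpha})$ with the following
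property. Suppose that $\F$, with some output bias, memorizes $\TM$. Let $x$ be
$(C,\alpha)$-sensitive, of length $n\ge e^L$, with partner $x'$. Then the runs
on $x$ and $x'$ begin with $wa$ and $wb$ respectively, for a word $w$ and tokens
$a\ne b$, and both gaps
\[
g=\F_a(xw)-\F_b(xw),\qquad g'=\F_b(x'w)-\F_a(x'w)
\]
lie in $[0,\epsilon_n)$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app-sen}.

\subsubsection{Memorization with confidence}

\begin{definition}
$\F$ memorizes $\TM$ \emph{with confidence} $\gamma$ if it memorizes $\TM$ and,
on every stoppable input, each generated token other than $\sigma_0$ has a logit
that exceeds all other logits by more than $\gamma$.
\end{definition}

\begin{theorem}\label{th-conf}
No transformer memorizes a non-tame machine with a confidence $\gamma>0$.
\end{theorem}

\noindent\emph{Proof idea.}
Eventually $\epsilon_n<\gamma$. See Appendix \ref{app-inf}.

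\subsubsection{Memorization with random parameters}

\begin{definition}
For $G:\Sigma^*\to2^{\Sigma^*}$ and a fixed architecture, $M_G(\TM)$ is the set
of parameter vectors whose transformer memorizes $\TM$ and has its CoT in $G(x)$
for every stoppable $x$.
\end{definition}

\begin{theorem}\label{th-ae}
Fix the vocabulary, width, number of heads and depth $L$. Assume that

(1) $\TM$ is $(C,\alpha)$ non-tame;

(2) the parameters of $\F$ have an absolutely continuous distribution, for
example as the output of a random training algorithm;

(3) $|G(x)|\le f(|x|)$ for all $x$, where $f(n)\ln^{L-1}n/n^{1-\alpha}\to0$.

\noindent Then $\Pr(\F\in M_G(\TM))=0$.
\end{theorem}

\noindent\emph{Proof idea.}
On a line of output biases, each run on $x$ occupies an interval. A near tie can
occur only within $\epsilon_n$ of an endpoint, and the allowed runs have at most
$2f(n)$ endpoints. See Appendix \ref{app-inf}.

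\begin{remark}
Theorem 4.6 of \cite{qiao} assumes $f(n)^2\ln^{L-1}n/n^{1-\alpha}\to0$. This
implies (3), because $f\le1+f^2$.
\end{remark}

A machine that evaluates arithmetic expressions is non-converging, by the inputs
$1+1+\dots+1$. It is $(1,0)$ non-tame, by changing the first digit. All three
theorems therefore apply to it.

\section{Memorizing a Turing Machine by an Agent}

\subsection{Definition of Agent}

\begin{definition}
An \emph{agent} consists of a decision transformer $\F_d$, an execution
transformer $\F_c$, a memory holding a word $M\in\Sigma^*$, and tools
$v_{\rm end}:\Sigma^*\to\{0,1\}$, $v_{\rm out}:\Sigma^*\to\Sigma^*$ and
$v_d,v_r:\Sigma^*\times\Sigma^*\to\Sigma^*$. On input $x$ it sets $M=x$ and
repeats the following cycle.

(1) \emph{Decision.} Compute $z=\widehat\F_d(M)$. If $v_{\rm end}(z)=1$, stop
and return $v_{\rm out}(M)$.

(2) \emph{Execution.} Replace $M$ by $v_r\bigl(M,\widehat\F_c(v_d(M,z))\bigr)$.

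\noindent It \emph{memorizes} $\TM$ if it returns $\TM(x)$ for every stoppable
$x$.
\end{definition}

\subsection{Turing Completeness of Agents}

\begin{theorem}\label{th-agent}
Suppose $|\Sigma|\ge|\Sigma_2|+4$. There are linear-time tools with which every
machine $\TM=(Q,\Sigma_1,\Sigma_2,\delta)$ is memorized by some agent. With
$m=2\lceil\log_2|Q|\rceil+5$, this agent has the following properties.

(1) $\F_d$ and $\F_c$ have depth at most $3$, one head, width
$O(|Q||\Sigma_2|)$ and precision $q=O(\ln m)$. Any larger precision also works.

(2) On a stoppable $x$ there are $t_\TM(x)+1$ decisions, the memory has length
at most $|x|+t_\TM(x)+m$, and each call of $\F_d$ or $\F_c$ outputs at most $m$
tokens.

\noindent The agent is computationally the same as $\TM$: it computes the same
partial function, and for fixed $\TM$ each simulates the other with polynomial
overhead.
\end{theorem}

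\noindent\emph{Proof idea.}
We store the state at the end of the memory, so that $\F_d$ only reads the last
token. The tools pass the state and the scanned symbol to $\F_c$. Its first
layer labels tokens by position, its second identifies the query, and its third
selects the next token of the corresponding entry of $\delta$. See Appendix
\ref{app-agent}.

\begin{remark}
Theorem 5.1 of \cite{qiao} uses six spare tokens, $O(\ln|Q|)$ heads and precision
$O(\ln|Q|)$, with the same asymptotic bounds on the other resources. As in that
theorem, our tools do not depend on $Q$ or $\delta$. The transition table is
stored entirely in the weights of $\F_c$.
\end{remark}

\section{Conclusions}

The separation between single transformers and agents in \cite{qiao} follows
from bounded counting, one averaging inequality, a count of interval endpoints
and a table lookup. The last two also improve the quantitative statements.

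\medskip
\noindent\textbf{Limitations.}
Theorem \ref{th-ae} still restricts the number of CoTs, so we do not decide
whether an unrestricted infinite-precision transformer can be Turing complete.
Like the original, Theorem \ref{th-finite} uses RoPE phases reduced modulo a
rounded value of $2\pi$. We do not revisit two supplementary results of
\cite{qiao}, the tightness of the sensitivity bound and the merging of $\F_d$
with $\F_c$. The main theorems use neither.

\appendix

\section{Incompleteness at Finite Precision}\label{app-finite}

\subsection{The Arithmetic}\label{app-rules}

We recall the rules of \cite[Appendix C.1]{qiao}. For $|t|\le10^q$, $[t]_q$ is
$t$ kept to $q$ decimal places; our proofs work for both rounding and
truncation. For $|t|>10^q$, $[t]_q=\Inf$. Parameters and results of operations
pass through $[\cdot]_q$, and an inner product is evaluated as
$[\sum_j[x_jz_j]_q]_q$. The softmax of the unmasked scores $a_j$ has weights
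$[E_j/Z]_q$, where
\[
E_j=\bigl[\exp([a_j-\max\nolimits_ka_k]_q)\bigr]_q,\qquad
Z=\Bigl[\sum\nolimits_jE_j\Bigr]_q .
\]
A finite number divided by $\Inf$ is $0$. Undefined expressions such as
$\Inf/\Inf$ and $0\cdot\Inf$ give NaN, which invalidates the output. Call a word
\emph{valid} if no NaN arises in the hidden layers on that word. Prefixes of
valid words are valid, by causality.

The RoPE phase $r\omega$ is reduced modulo $2[\pi]_q$. Since $10^q\omega$ is an
integer, $A_r$ is periodic in $r$ with the integer period $P=2\cdot10^q[\pi]_q$.

\subsection{Proof of Theorem \ref{th-finite}}

Fix a $q$-precision transformer and put $R=10^{2q}+1$. The \emph{type} of
position $j$ in a word is $(j\bmod P,h_j^0,\dots,h_j^L)$. There are finitely
many types, and appending tokens does not change earlier types. The
\emph{profile} of a word records its length modulo $P$ and, for each type, the
number of positions of that type, capped at $R$. There are finitely many
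profiles.

\begin{lemma}\label{lm-profile}
Let $s,s'$ have the same profile, and let $a$ be a token with $sa$ and $s'a$
valid. Then the last positions of $sa$ and $s'a$ have the same type. Hence $sa$
and $s'a$ have the same profile and the same logits.
\end{lemma}

\begin{proof}
The two last positions have the same residue and embedding. Suppose their hidden
vectors agree before some layer, and consider a head of that layer. In both
words, the score and value of an attended position are the same functions of its
type, and the last position has the same score and value. The same types occur
in $s$ and $s'$, so the maximal scores agree. Thus $E_j$ is also the same
function of the type.

Call a type \emph{frequent} if its capped count is $R$. If a frequent type has
$E_j>0$, then $\sum_jE_j\ge R\cdot10^{-q}>10^q$ in both words. So $Z=\Inf$, and
the head returns $0$ in both. Otherwise frequent types contribute nothing to $Z$
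or to the weighted sum of values, while every other type occurs equally often in
$s$ and $s'$. In either case the head outputs agree. The hidden vectors
therefore agree after the layer, and induction on the layers finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-finite}]
Suppose the transformer memorizes $\TM$, and let $x,y,z$ witness
non-convergence. The word $y$ is nonempty. Choose $1\le m<n$ such that $xy^m$
and $xy^n$ have the same profile. Apply Lemma \ref{lm-profile} to each token of
$yz$, and then to each generated token in turn. All words involved are valid,
because the transformer answers correctly on $xy^{m+1}z$ and $xy^{n+1}z$. The
runs on these two inputs are therefore equal, although $\TM$ has different
outputs on them. This is a contradiction.
\end{proof}

\section{Sensitivity at Infinite Precision}\label{app-sen}

\begin{proof}[Proof of Lemma \ref{lm-sen}]
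Constants in this proof depend only on $\F$ without its output bias. There are
finitely many embeddings, and a head returns a convex combination of its values.
By induction on the layers, all hidden vectors on all inputs lie in one ball.

Let $d_i^l$ be the distance between the hidden vectors of $s$ and $s'$ at
position $i$ after $l$ layers, and let $S_l=\sum_{i\le n}d_i^l$. On the ball,
$e^{a_{ij}}$ and $e^{a_{ij}}h_jW_V$ are bounded Lipschitz functions of
$(h_i,h_j)$, and $e^{a_{ij}}$ is bounded away from $0$. These bounds are uniform
in $i$ and $j$, since the entries of $A_{i-j}$ lie in $[-1,1]$.

In layer $l+1$, divide the numerator and the denominator of \eqref{eq-head} by
$i$. Both become averages of such functions. On passing from $s$ to $s'$, each
changes by
\[
O\Bigl(\frac1i\sum_{j\le i}(d_i^l+d_j^l)\Bigr)=O\bigl(d_i^l+S_l/i\bigr).
\]
So does their quotient, as the numerator is bounded and the denominator is
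bounded away from $0$. The rest of the layer is a Lipschitz map applied at each
position. Hence, for a constant $K$,
\begin{equation}\label{eq-rec}
d_i^{l+1}\le K\bigl(d_i^l+S_l/i\bigr).
\end{equation}
Summing over $i$ gives $S_{l+1}\le K(2+\ln n)S_l$. Since $S_0=O(k)$, we get
$S_l=O(k\ln^ln)$. Now iterate \eqref{eq-rec} at $i=n$, where $d_n^0=0$:
\[
d_n^L=O\bigl((S_0+\dots+S_{L-1})/n\bigr)=O\bigl(k\ln^{L-1}n/n\bigr).
\]
Finally, $\|\F(s)-\F(s')\|_2\le\|W_0\|\,d_n^L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm-tie}]
The two runs differ because $\TM(x)\ne\TM(x')$. Neither is a prefix of the
other, since $\sigma_0$ occurs only at the end. Their first disagreement defines
$w$, $a$ and $b$, and greedy generation gives $g,g'\ge0$.

We have $x'w\in\Ball(xw,\lceil Cn^\alpha\rceil)$ and $|xw|\ge n$. The function
$\ln^{L-1}t/t$ decreases for $t\ge e^L$, so Lemma \ref{lm-sen} gives
\[
g+g'\le2\|\F(xw)-\F(x'w)\|_2\le2C_\F\lceil Cn^\alpha\rceil\ln^{L-1}n/n .
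\]
We may assume $C_\F>0$, and take $\epsilon_n$ to be twice the right side.
\end{proof}

\section{Incompleteness at Infinite Precision}\label{app-inf}

\begin{proof}[Proof of Theorem \ref{th-conf}]
Suppose $\F$ memorizes $\TM$ with confidence $\gamma$. Apply Lemma \ref{lm-tie}
to a sensitive input so long that $\epsilon_n<\gamma$. At least one of $a,b$ is
not $\sigma_0$, so one of $g,g'$ exceeds $\gamma$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-ae}]
Producing a given run on a given input is a finite conjunction of strict or weak
inequalities between logits. Logits are continuous in the parameters, and there
are countably many inputs and runs. So $M_G(\TM)$ is a Borel set.

For any $\F$, let $\F^t$ be obtained by adding $t\cdot(1,2,\dots,T+1)$ to the
output bias, and let $J=\{t\in\R:\F^t\in M_G(\TM)\}$. By Fubini's theorem and
absolute continuity, it suffices to show that $J$ has measure zero. The numbers
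$\epsilon_n$ of Lemma \ref{lm-tie} are the same for all $\F^t$.

Fix a sensitive input $x$ of length $n\ge e^L$. For a run $y$, let
\[
I_y=\{t\in\R:\text{the run of $\F^t$ on $x$ is $y$}\}.
\]
The inequalities defining $I_y$ are affine in $t$, so $I_y$ is an interval. The
set $J$ is covered by at most $f(n)$ of these intervals, namely those with
$y=r\,\sigma_T\,\TM(x)\,\sigma_0$ and $r\in G(x)$.

Let $t\in J\cap I_y$. By Lemma \ref{lm-tie}, $y$ has a prefix $wa$ with
$\F^t_a(xw)-\F^t_b(xw)<\epsilon_n$ for some $b\ne a$. With $w,a,b$ fixed, this
gap is an affine function of $t$ whose slope is a nonzero integer. It is
therefore negative at one of the points $t\pm\epsilon_n$, and that point lies
outside $I_y$. So $t$ is within $\epsilon_n$ of a finite endpoint of $I_y$.

It follows that $J\cap I_y$ has measure at most $2\epsilon_n$, and $J$ has
measure at most $2f(n)\epsilon_n$. This holds for arbitrarily large $n$, and the
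bound tends to $0$ by (3).
\end{proof}

\section{Construction of the Agent}\label{app-agent}

\subsection{Reciting a Table}

\begin{lemma}\label{lm-table}
Let $\#\in\Gamma\subset\Sigma$ and $m\ge2$. Let $U\subset\Gamma^*$ be a finite
set in which no word is a prefix of another, and let $\phi:U\to\Gamma^*$.
Suppose each word $u\,\phi(u)$ has length at most $m$ and contains $\#$ exactly
once, as the first token of $u$. If $10^q\ge20m^3$, there is a $q$-precision
transformer of depth $3$, with one head and width $O(|U|+m|\Gamma|)$, such that
$\widehat\F(u)=\phi(u)$ for all $u\in U$.
\end{lemma}

\begin{proof}
Take $W_Q=W_K=0$ in every layer. All attention weights at position $i\le m$ then
equal $\beta_i=[1/i]_q$. Put $\lambda=2m^2$. Since
$|\beta_i-1/i|\le10^{-q}\le1/(4m^2)$,
\begin{equation}\label{eq-sep}
1/\lambda\le\beta_i\le1,\qquad|\beta_i-\beta_p|\ge1/\lambda
\qquad(1\le i,p\le m,\ i\ne p).
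\end{equation}
We use two operations. Each writes into a fresh coordinate, which is initially
zero and is afterwards preserved by the residual connections.
\begin{itemize}
\item For a coordinate $e$ with values in $\{0,1\}$, the head can write
$\operatorname{avg}(e)=\beta_i\sum_{j\le i}e(j)$ at position $i$. This takes one
entry $1$ in $W_V$.
\item For an affine form $t$ in the coordinates, three feedforward units can
write
\[
\operatorname{eq}(t)=\Relu(t+1)-2\Relu(t)+\Relu(t-1).
\]
This is $1$ if $t=0$, and $0$ if $|t|\ge1$.
\end{itemize}
One layer can perform any number of averages, followed by any number of tests.

Embed tokens by the indicators $e_a$, $a\in\Gamma$, and put
$\tau_u=u\,\phi(u)\,\sigma_0$. For all $1\le p\le m$, $a\in\Gamma$, $u\in U$ and
$b\in\Gamma\cup\{\sigma_0\}$, compute the following coordinates.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cll}
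\toprule
Layer & Attention & Feedforward\\
\midrule
1 & $\beta=\operatorname{avg}(e_\#)$ &
$e_{p,a}=\operatorname{eq}\bigl(\lambda(\beta-\beta_p+e_a-1)\bigr)$\\
2 & $\bar e_{p,a}=\operatorname{avg}(e_{p,a})$ &
$\chi_u=\operatorname{eq}\bigl(\lambda\sum_{p\le|u|}(\bar e_{p,u[p]}-\beta)\bigr)$\\
3 & none &
$o_{p,b}=\operatorname{eq}\bigl(\sum_ae_{p,a}+\sum_{u:\,\tau_u[p+1]=b}\chi_u-2\bigr)$\\
\bottomrule
\end{tabular}
\end{center}
The last sum omits those $u$ with $|\tau_u|\le p$. The logit of $b$ is
$\sum_po_{p,b}$, and the logits of all remaining tokens are $0$.

Consider position $i$ of a context $s$ that is a prefix of one of the words
$u\,\phi(u)$.

\emph{Layer 1.} Only the first token is $\#$, so $\beta=\beta_i$. If $s[i]=a$,
the argument of the test is $\lambda(\beta_i-\beta_p)$. Otherwise it is at most
$-\lambda\beta_p$. By \eqref{eq-sep}, $e_{p,a}$ is the indicator that $i=p$ and
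$s[i]=a$.

\emph{Layer 2.} Hence $\bar e_{p,a}$ is $\beta_i$ if $p\le i$ and $s[p]=a$, and
is $0$ otherwise. The argument of the test is $-\lambda\beta_i$ times the number
of tokens of $u$ that are missing or mismatched in $s[1]\cdots s[i]$. So
$\chi_u$ is the indicator that $u$ is a prefix of $s[1]\cdots s[i]$. At most one
$\chi_u$ equals $1$.

\emph{Layer 3.} Each of the two sums is $0$ or $1$. So $o_{p,b}$ is the
indicator that $i=p$ and that $s[1]\cdots s[i]$ has a prefix $u\in U$ with
$\tau_u[p+1]=b$.

Thus, if $s$ is a proper prefix of $\tau_u$ with $|s|\ge|u|$, the next token of
$\tau_u$ has logit $1$ and all others have logit $0$. This gives
$\widehat\F(u)=\phi(u)$.

It remains to check the arithmetic. All matrix entries are integers, all biases
are multiples of $10^{-q}$, and attention weights multiply only the values $0$
and $1$. So nothing is rounded except $1/i$. In each argument of
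$\operatorname{eq}$, the absolute values of the terms sum to at most
$2\lambda m=4m^3$. All parameters and intermediate values are therefore at most
$4(4m^3+1)\le10^q$ in absolute value, and nothing overflows. The numbers of
coordinates and of feedforward units are $O(|U|+m|\Gamma|)$, and we pad them
with zeros to a common width.
\end{proof}

\subsection{Proof of Theorem \ref{th-agent}}

\begin{proof}
Reserve four tokens $\#,\mathtt0,\mathtt1,\bot$ in $\Sigma\setminus\Sigma_2$.
Assume for now that $q_0\ne q_s$.

\medskip
\noindent\textbf{Step 1: the memory.}
Let the code $\code{q_0}$ be the empty word and let $\code{q_s}=\bot$. Give the
other states distinct codes of length $\lceil\log_2|Q|\rceil$ over
$\{\mathtt0,\mathtt1\}$. Give the three moves $\mu$ fixed two-bit codes
$\code\mu$.

A configuration is stored as the tape segment covering the input and all visited
cells, with $\#$ inserted before the scanned cell, followed by the state code. A
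memory without $\#$ is read as if it began with $\#$. The raw input thus already
represents the initial configuration.

\medskip
\noindent\textbf{Step 2: the tools.}
Let $M$ have state $\rho$ and scanned symbol $a$.
\begin{itemize}
\item $v_{\rm end}(z)=1$ exactly when $z$ is nonempty.
\item $v_d(M,z)=\#\code\rho\,a$.
\item $v_r(M,b\,\code\mu\,z)$ overwrites $a$ by $b$, moves $\#$ by $\mu$ cells,
and replaces the state code by $z$. It adds a blank if the head leaves the
stored segment.
\item $v_{\rm out}(M)$ deletes the reserved tokens and then the outer blanks.
\end{itemize}
On arguments of any other shape, $v_d$ and $v_r$ return the empty word. The
state code is the longest suffix of $M$ over $\{\mathtt0,\mathtt1,\bot\}$, and
the tools only copy or replace it. So they run in linear time and do not depend
on $Q$ or $\delta$.

\medskip
\noindent\textbf{Step 3: the decision transformer.}
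Use one layer whose weights are all zero. Embed $\bot$ as $(1,0)$ and every
other token as $(0,0)$. The logit of $\#$ is twice the first coordinate, the
logit of $\sigma_0$ is $1$, and the other logits are $0$. The head returns $0$
at every length, whether or not $Z$ overflows. Hence $\widehat\F_d(M)=\#$ if $M$
ends in $\bot$, and $\widehat\F_d(M)$ is empty otherwise.

\medskip
\noindent\textbf{Step 4: the execution transformer.}
Let $U=\{\#\code\rho\,a:\rho\ne q_s,\ a\in\Sigma_2\}$ and
\[
\phi(\#\code\rho\,a)=b\,\code\mu\,\code{\rho'}
\qquad\text{when }\delta(\rho,a)=(\rho',b,\mu).
\]
No word of $U$ is a prefix of another, since each ends at its only tape symbol.
Each $u\,\phi(u)$ has length at most $m$. Lemma \ref{lm-table}, with
$\Gamma=\Sigma_2\cup\{\#,\mathtt0,\mathtt1,\bot\}$, gives $\F_c$ for every
$q\ge\log_{10}(20m^3)$. Its width is
$O(|Q||\Sigma_2|+m|\Sigma_2|)=O(|Q||\Sigma_2|)$. This proves (1).

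\medskip
\noindent\textbf{Step 5: correctness and cost.}
By Step 3, the agent stops exactly when the stored state is $q_s$, and it then
returns $\TM(x)$. By Steps 2 and 4, every other cycle performs one transition
and adds at most one tape cell. This proves (2), and shows that the agent and
$\TM$ compute the same partial function.

For fixed $\TM$, a cycle takes time polynomial in the memory length, so the
agent runs in time polynomial in $|x|+t_\TM(x)$. Conversely, $\TM$ makes one
step for each execution of the agent.

Finally, if $q_0=q_s$, embed every token except $\#$ as $(1,0)$ in Step 3 and
take $\F_c=\F_d$. The agent stops at its first decision and returns $x=\TM(x)$.
\end{proof}

\end{document}
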